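# Singularities of stochastic growth rates in analytic families of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run growth rate of a structured population in a random environment is the top Lyapunov exponent of a product of random matrices. Steinsaltz and Tuljapurkar showed that a small rate $\epsilon$ of migration between equally good sites, or of diapause, can raise it by an amount of order $1/\log\epsilon^{-1}$. We ask which singularities can arise when the vital rates are changed in an arbitrary analytic way.

We consider i.i.d. invertible $d\times d$ matrices that depend holomorphically on one parameter. We assume a small moment of the norm and of the reciprocal of the determinant, locally uniformly in the parameter, but no positivity, irreducibility or spectral gap. We show that the growth rate $a$ is pointwise Hölder continuous outside a discrete set. At each point $z$ of that set, $a(z+\epsilon)-a(z)\sim c/\log|\epsilon|^{-1}$, with the same $c>0$ in all complex directions. The proof reduces the family locally to finitely many models of rare migration, and identifies $c$ through an optimal path problem for Brownian motion with integer costs. Corresponding results follow for all the Lyapunov exponents.

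## 1. Introduction

### 1.1 Biological motivation

A small change in a life history is favoured by selection when it raises the long-run growth rate, and its effect is usually summarised by a derivative. In a constant environment, mixing among sites cannot raise the growth rate [Kar82]. In a random environment it can, and the derivative may fail to exist [WT94]. Steinsaltz and Tuljapurkar [ST15] studied positive diagonal matrices perturbed by nonnegative migration terms of size $\epsilon$. When two sites share the best mean growth but fluctuate differently, they proved that the gain is of order $1/\log\epsilon^{-1}$, and they applied this to diapause. For a single best site they obtained bounds by powers of $\epsilon$ (see also [ST18]).

These results concern one kind of perturbation of one kind of life history. Sites may have their own stage structure, several vital rates may change together, and a linearised model may have entries of both signs. One would like to know whether other singularities then appear, whether they can have the opposite sign, and how many life histories are singular.

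Precise answers are known for particular $2\times2$ models from the physics of disordered chains [Dys53, DH83, KV17, DKS19]. The constant in the $1/\log$ law was established for Ising transfer matrices by Giacomin and Greenblatt [GG21], with further results in [CGGH25, Col25]. De Moor, Sadel and Schulz-Baldes [DSS24] established it for perturbations of diagonal matrices under either of two sign conditions, and left the remaining cases open.

In higher dimensions, Le Page [LP89] proved Hölder continuity under strong irreducibility and proximality. For compactly supported laws, Avila, Eskin and Viana [AEV23] proved continuity everywhere. Following work of Tall and Viana [TV20] in dimension two, Barrientos [Bar26] proved pointwise Hölder continuity where the top exponent is simple. Liu and Viana [LV26] proved a log-Hölder bound at semisimple laws whose exponents all coincide.

Here we determine all the failures of pointwise Hölder continuity in an analytic one-parameter family, in any dimension, under the moment condition (1) below. They are isolated, they have the form $c/\log|\epsilon|^{-1}$, and $c$ is always positive. A singular life history is therefore a strict local minimum of the growth rate along the family. The reason is that the migration picture of [ST15] is universal: after a change of time, parameter and coordinates, every family splits into migration models. We do not recover the finer error terms known for the $2\times2$ models, and unlike [Bar26, LV26] we treat only analytic perturbations.

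The decomposition into trajectories that pay $\log\epsilon^{-1}$ for each move is taken from [ST15]. Related optimal path problems describe weakly coupled chaotic maps [LPR92] and the parabolic Anderson model [CMS02]. Our main difficulty is that different trajectories may cancel. We deal with this by finding the sizes of the Taylor coefficients of the matrix product, and showing that a single coefficient dominates.

### 1.2 The mathematical problem: Analytic families

Let $\Omega\subset\mathbb C$ be open, and let $M_t$, $t\in\mathbb Z$, be i.i.d. random holomorphic maps from $\Omega$ to the complex $d\times d$ matrices. We call this an *analytic family* if each point of $\Omega$ is the centre of a closed disc $\mathbb D\subset\Omega$ such that, for some $\theta>0$,

$$\mathbb E\sup_{\epsilon\in\mathbb D}\|M_1(\epsilon)\|^\theta<\infty,\qquad \sup_{\epsilon\in\mathbb D}\mathbb E|\det M_1(\epsilon)|^{-\theta}<\infty. \tag{1}$$

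This holds if $M_1$ takes finitely many values, each invertible throughout $\Omega$. It also holds near $0$ for $(I+\epsilon A_t)D_t$, when $A_t$ is bounded and $D_t$ is positive diagonal with sub-Gaussian log entries.

Put $R_{s,t}=M_t\cdots M_{s+1}$ and $R_n=R_{0,n}$. The *growth rate* is the almost sure limit

$$a(\epsilon)=\lim_{n\to\infty}n^{-1}\log\|R_n(\epsilon)\|.$$

We say that $a$ is *Hölder at $z$* if $|a(z+\epsilon)-a(z)|\le|\epsilon|^\beta$ for some $\beta>0$ and all small $\epsilon$. The exponent may depend on $z$.

For local questions we take $z=0$ and rescale $\mathbb D$ to the unit disc, with supremum norm $\|\cdot\|_\infty$. Let $\Gamma$ be the semigroup generated by the nonzero scalars and by those elements of the $\|\cdot\|_\infty$-support of $M_1$ that are invertible at $0$. Write $\Gamma(0)$ for its set of values at $0$. Let $\mathcal O$ be the ring of holomorphic germs at $0$, and $\mathrm{Mat}(\mathcal O)$ the $d\times d$ matrices over it. The $\mathcal O$-span of $\Gamma$ is an algebra, which we call $\Lambda$. The *order* of a matrix is the least order of vanishing of its entries at $0$.

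### 1.3 A special case of the mathematical problem: Migration models

An analytic family on the unit disc is a *migration model* if it has three properties.

- **(M1)** The Zariski closure of $\Gamma(0)$ in $GL_d(\mathbb C)$ is connected. The matrices $D_t:=M_t(0)$ are block diagonal, each block is an irreducible representation of $\Gamma(0)$, and equivalent blocks are equal.
- **(M2)** The linear span $\Lambda_0$ of $\Gamma(0)$, regarded as a set of constant matrices, is contained in $\Lambda$.
- **(M3)** $\epsilon^N\mathrm{Mat}(\mathcal O)\subset\Lambda$ for some $N\ge1$.

The distinct blocks $D_t^{(i)}$ are the *sites*, and $e_i$ denotes the coordinate projection onto all copies of block $i$. By the density theorem, $\Lambda_0$ is the direct sum of the full matrix algebras $e_i\Lambda_0$. Condition (M3) takes the place of a connected migration graph.

Let $D_{s,t}=R_{s,t}(0)$, and let $\mu_i$ be the growth rate of site $i$. The *best sites* are those with $\mu_i=a(0)$. For best sites $i,j$ put

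$$\Sigma_{ij}=\lim_{n\to\infty}n^{-1}\operatorname{Cov}\bigl(\log\|D^{(i)}_{0,n}\|,\log\|D^{(j)}_{0,n}\|\bigr),\qquad \sigma_{ij}^2=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}.$$

The limit exists by Lemma 6. Let $B=(B^{(i)})$ be a Brownian motion indexed by the best sites, with the possibly degenerate covariance $\Sigma$.

### 1.4 Trajectories and their costs

The *cost* of a sequence of sites is

$$w(i_0,\dots,i_m)=\min_{x_1,\dots,x_m\in\Lambda}\operatorname{ord}\bigl(e_{i_m}x_me_{i_{m-1}}\cdots x_1e_{i_0}\bigr).$$

It is finite by (M3). Deleting an entry cannot increase it, since $e_i\in\Lambda$, and repeating an entry does not change it. For $i\ne j$, every element of $e_j\Lambda e_i$ vanishes at $0$. Hence the cost is at least the number of changes of site.

A *trajectory* on $[0,T]$ is a step function $f$ with values in the best sites. Its cost $w(f)$ is that of its sequence of values. If $f=i_k$ on $[s_k,s_{k+1})$, we set

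$$B[f]=\sum_k\bigl(B^{(i_k)}(s_{k+1})-B^{(i_k)}(s_k)\bigr),\qquad Y_T=\sup_f\bigl(B[f]-w(f)\bigr).$$

### 1.5 Main results

#### 1.5.1 Arbitrary analytic families

**Theorem 1.** *For every analytic family satisfying (1) there is a set $\mathcal S\subset\Omega$, with no accumulation point in $\Omega$, such that:*

1. *$a$ is Hölder at every $z\notin\mathcal S$;*
2. *for every $z\in\mathcal S$ there is $c(z)\in(0,\infty)$ with*
$$\lim_{\epsilon\to0,\ \epsilon\in\mathbb C}\bigl(\log|\epsilon|^{-1}\bigr)\bigl(a(z+\epsilon)-a(z)\bigr)=c(z).$$

We put $c(z)=0$ for $z\notin\mathcal S$.

**Corollary 2.** *Under (1), all the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ are Hölder at every point outside a discrete set. At every $z$,*

$$\lambda_k(z+\epsilon)=\lambda_k(z)+\frac{c_k(z)+o(1)}{\log|\epsilon|^{-1}},$$

*where $c_1+\dots+c_k\ge0$ for all $k$, with equality for $k=d$. The measure $(2\pi)^{-1}\Delta a$ gives mass $(c(z)+o(1))/\log^2r$ to the disc of radius $r\to0$ about $z$.*

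The last statement is the form that Dyson's singularity of the density of states takes in this generality.

#### 1.5.2 Identification of the constant

**Theorem 3.** *For every analytic family near $0$ there are integers $h,q\ge1$, a number $r>0$, and finitely many migration models, with growth rates $a_j$, such that*

$$a(r\epsilon^q)=h^{-1}\max_ja_j(\epsilon)\qquad(|\epsilon|\le1).$$

*The sites of each model are inequivalent irreducible constituents of $\mathbb C^d$ under the identity component of the Zariski closure of $\Gamma(0)$.*

**Theorem 4.** *In a migration model the limit $c=\lim_{T\to\infty}\mathbb EY_T/T$ exists, and*

$$a(\epsilon)=a(0)+\frac{c+o(1)}{\log|\epsilon|^{-1}}.$$

*Moreover, $0\le\mathbb EY_T-cT\le N+1$ for all $T>0$. If $\sigma_{ij}>0$ for some pair of best sites, then $c>0$. Otherwise $c=0$ and $a$ is Hölder at $0$.*

#### 1.5.3 Two dimensions

**Theorem 5.** *Consider an analytic family with $d=2$, where $M_t(0)$ is upper triangular with diagonal entries $\xi_t^{(0)},\xi_t^{(1)}$. Suppose $\log|\xi_t^{(1)}/\xi_t^{(0)}|$ has mean $0$ and variance $\sigma^2>0$. Then*

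$$c(0)=\frac{\sigma^2}{2\kappa},\qquad\text{where}\quad\kappa=\min_{x,y\in\Gamma}\operatorname{ord}\det(xy-yx)\in\{1,2,\dots,\infty\}.$$

For analytic families, this gives the $1/\log$ coefficient in the cases left open in [DSS24].

## 2. Reduction to migration models

We prove Theorem 3 in four steps, shrinking and rescaling the disc when necessary. We use the fact that the growth rate of i.i.d. invertible block triangular matrices, with finite logarithmic moments, is the largest growth rate of a diagonal block [FK83, Hen84].

**Step 1: A change of time.** Let $G$ be the Zariski closure of $\Gamma(0)$, which is a group. Let $G^0$ be its identity component, and $\tau$ the first $t\ge1$ with $R_t(0)\in G^0$. This is the return time of an irreducible random walk on the finite group $G/G^0$. It therefore has an exponential tail and mean $h=|G/G^0|$.

The products between successive returns are i.i.d. copies of $R_\tau$, with growth rate $ha$. They satisfy (1) with a smaller $\theta$. Indeed, if $X_t\ge1$ is a fixed function of $M_t$, then

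$$\mathbb E\prod_{t\le\tau}X_t^\theta\le\sum_n\mathbb P\{\tau=n\}^{1/2}\bigl(\mathbb EX_1^{2\theta}\bigr)^{n/2}.$$

Every word in $\Gamma$ whose value at $0$ lies in $G^0$ splits into first-return words. Hence the new Zariski closure is $G^0$.

**Step 2: Splitting the family.** Let $\mathbb K$ be the fraction field of $\mathcal O$. By Puiseux's theorem, its algebraic closure is $\overline{\mathbb K}=\bigcup_q\mathbb K(\epsilon^{1/q})$. After replacing $\epsilon$ by a power, we may thus assume that a composition series of $\overline{\mathbb K}^d$ under $\Gamma$ is defined over $\mathbb K$. Its intersections with $\mathcal O^d$ are direct summands. So conjugation by an element of $GL_d(\mathcal O)$ makes $\Gamma$ block triangular, with absolutely irreducible diagonal blocks.

Each block satisfies (1), because the determinant is the product of the block determinants. By Burnside's theorem, each block spans a full matrix algebra over $\mathbb K$, and this is equivalent to (M3). Its Zariski closure at $0$ is an image of $G^0$, so is connected. We now treat each block separately.

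**Step 3: Separating the sites.** By a constant change of basis, make $\Gamma(0)$ block upper triangular with irreducible diagonal blocks, equivalent blocks being equal. Replace $\epsilon$ by $\epsilon^d$, with $d$ the original dimension, and multiply block $(j,k)$ by $\epsilon^{k-j}$. All off-diagonal blocks are now holomorphic and vanish at $0$, so (M1) holds.

For $\epsilon\ne0$ the multiplication is a conjugation, and at $0$ it only removes off-diagonal blocks. It therefore preserves the growth rate, the determinant and (M3). The conjugation is unitary on $|\epsilon|=1$, so it also preserves $\|\cdot\|_\infty$.

**Step 4: Straightening the sites.** Evaluation at $0$ maps the finite-dimensional algebra $\Lambda/\epsilon^N\mathrm{Mat}(\mathcal O)$ onto $\Lambda_0$, with nilpotent kernel. By Wedderburn's principal theorem it has a section $\iota$ that is a unital algebra homomorphism. Let $u^{(i)}_{jk}$ be the matrix units of $\Lambda_0$, and choose a matrix polynomial

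$$P\equiv\sum_{i,j}\iota\bigl(u^{(i)}_{j1}\bigr)u^{(i)}_{1j}\pmod{\epsilon^N}.$$

Then $P(0)=I$, and $\iota(x)P\equiv Px$ for $x\in\Lambda_0$. By (M3), $P^{-1}\Lambda P$ contains $\Lambda_0$. Conjugation by $P$ thus gives (M2), and preserves (M1) and (M3). ∎

## 3. Growth at a single site

### 3.1 Some conventions

In Sections 3–5 we fix a migration model and write $L=\log|\epsilon|^{-1}$. Constants $C$ may depend on the model, and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

Multiplying by a scalar, we assume $a(0)=0$. We then replace each $M_t$ independently by $I$ with probability $1/2$. Neither operation changes $\Gamma$. The second halves $a$ and $\Sigma$, and so replaces $Y_T$ by $Y_{T/2}$. It therefore suffices to prove Theorem 4 after these changes.

By subadditivity and independence,

$$\inf_{|v|=1}\mathbb E\log|R_n(\epsilon)v|\ \le\ na(\epsilon)\ \le\ \mathbb E\log\|R_n(\epsilon)\|. \tag{2}$$

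By (1) and Cramer's rule, the variables

$$U_t=\log\max\{\|M_t\|_\infty,\|D_t^{-1}\|\},\qquad U'_t=\log\max\{\|M_t(\epsilon)\|,\|M_t(\epsilon)^{-1}\|\}$$

have exponential tails, uniformly in $\epsilon$. For $t\le n$ and $|v|=1$, both $\log|R_t(\epsilon)v|$ and $\log\|R_t(\epsilon)\|$ are bounded in absolute value by $U_1'+\dots+U_n'$. An event of probability $p$ thus contributes at most $Cnp^{1/4}$ to their $\|\cdot\|_2$ norms. We call this the *crude bound*.

An event is *typical* if its complement has probability at most $|\epsilon|^\alpha$, for some fixed $\alpha>0$ and all small $\epsilon$, uniformly in any starting vector involved.

### 3.2 A martingale approximation

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(M_s)_{s\le t}$. The following is a form of the classical martingale approximation; compare [BQ16].

**Lemma 6.** *There is a stationary ergodic sequence of martingale differences $\zeta_t=(\zeta_t^{(i)})$, with $|\zeta_t|\le C(1+U_t)$, whose sums $Z_t=\zeta_1+\dots+\zeta_t$ satisfy*

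$$\mathbb P\Bigl\{\bigl|\log|D^{(i)}_{s,t}v|-(t-s)\mu_i-(Z^{(i)}_t-Z^{(i)}_s)\bigr|>y\Bigr\}\le Ce^{-y/C}$$

*for all $0\le s\le t$ and all $\mathcal F_s$-measurable unit vectors $v$. The same holds with $\|D^{(i)}_{s,t}\|$ in place of $|D^{(i)}_{s,t}v|$.*

*Proof.* Fix a site, drop its index, and let $E$ be the space on which its block acts. The action is strongly irreducible, because the Zariski closure is connected.

Suppose first that the action is also proximal. Le Page's contraction theorem ([LP82]; see [BQ16] for the theory over $\mathbb C$) gives, for each small $\alpha>0$, a number $\rho<1$ such that

$$\mathbb E\operatorname{dist}(D_{0,k}x,D_{0,k}x')^\alpha\le C\rho^k \tag{3}$$

for all lines $x,x'$ in $E$. For $x=\mathbb Cv$ put $\varphi(g,x)=\log(|gv|/|v|)$, and let

$$\Delta_k=|\varphi(D_{k+1},D_{0,k}x)-\varphi(D_{k+1},D_{0,k}x')|.$$

We have both $\Delta_k\le2U_{k+1}$ and $\Delta_k\le Ce^{2\alpha U_{k+1}}\operatorname{dist}(D_{0,k}x,D_{0,k}x')^\alpha$. The second bound gives $\mathbb E\Delta_k\le C\rho^k$. Use the first for $k\le\delta y$, with $\delta$ small, and Markov's inequality for the remaining terms. This yields $\mathbb P\{\sum_k\Delta_k>y\}\le Ce^{-y/C}$.

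Thus $\varphi(D_{0,n},x)-\varphi(D_{0,n},x')$ has an exponential tail, uniformly in $n,x,x'$. Letting $x'$ run through a basis, we see that $\varphi(D_{0,n},x)-\log\|D_{0,n}\|$ does too.

By (3), the limit $x_t=\lim_{s\to-\infty}D_{s,t}x$ exists almost surely. It satisfies $x_t=D_tx_{t-1}$, and the ergodic theorem gives $\mathbb E\varphi(D_1,x_0)=\mu$. Hence

$$\psi(x)=\sum_{k\ge0}\bigl(\mathbb E\varphi(D_{k+1},D_{0,k}x)-\mu\bigr)$$

is bounded, and

$$\zeta_t=\varphi(D_t,x_{t-1})-\mu+\psi(x_t)-\psi(x_{t-1})$$

is a martingale difference. The sum $Z_t-Z_s$ differs from $\varphi(D_{s,t},x_s)-(t-s)\mu$ by a bounded amount. This proves the proximal case.

In general, [BQ16, Lemma 4.36] provides an integer $r$ and a proximal, strongly irreducible subquotient $E'$ of $\wedge^rE$, on which every $g$ in the semigroup has norm comparable to $\|g\|^r$. By Chevalley's theorem $\wedge^rE$ is semisimple, so there is an equivariant surjection $\varpi:\wedge^rE\to E'$.

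The vectors $v$ with $\varpi(v\wedge u)=0$ for all $u\in\wedge^{r-1}E$ form a proper invariant subspace, which must be zero. By compactness, for each unit $v$ some basis vector $u$ gives $v'=\varpi(v\wedge u)$ with $|v'|\ge1/C$. Then

$$C^{-1}|gv'|\,\|g\|^{1-r}\le|gv|\le\|g\|.$$

We may therefore use the martingale differences for $E'$, divided by $r$. The vector $\zeta_t$ is a fixed function of $(M_t,M_{t-1},\dots)$, so the sequence is stationary and ergodic. ∎

Interpolate $Z$ linearly, and put $Z^n(s)=n^{-1/2}Z_{ns}$ for $0\le s\le1$, keeping only the best sites. The martingale invariance principle [Bil99, §18] gives $Z^n\Rightarrow B$, and $\Sigma_{ij}=\mathbb E\zeta_1^{(i)}\zeta_1^{(j)}$. By Burkholder's inequality and Kolmogorov's criterion, the $\frac13$-Hölder seminorm $\omega_n$ of $Z^n$ has all moments bounded in $n$.

For small $u$ we have $\mathbb E[e^{u\zeta_t^{(i)}}\mid\mathcal F_{t-1}]\le e^{Cu^2}$. So for every $\gamma>0$,

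$$\mathbb P\{|Z_t-Z_s|>\gamma(t-s)+y\}\le C_\gamma e^{-y/C_\gamma}. \tag{4}$$

Let $Q_n$ be the maximum of $\log(d(n+1))$ and of all the quantities

$$\bigl|\log\|D^{(i)}_{s,t}\|-(Z^{(i)}_t-Z^{(i)}_s)\bigr|,\qquad\log\|D^{(j)}_{s,t}\|-(Z^{(i)}_t-Z^{(i)}_s),\qquad\log2+U_t+|\zeta_t|,$$

where $0\le s<t\le n$, site $i$ is best, and site $j$ is not. Since $\mu_j<0$, Lemma 6 and (4) give

$$\mathbb P\{Q_n>y\}\le Cn^2e^{-y/C}. \tag{5}$$

## 4. Trajectory decompositions

Write $R_n(\epsilon)=\sum_{j\ge0}p_j\epsilon^j$, and put $\bar p_j=\max_{k\le j}\|p_k\|$. For a continuous path $X$ on $[0,1]$ let

$$V_j(X)=\sup\{X[f]:w(f)\le j\}.$$

These trajectories have at most $j$ changes. Hence $V_j$ is Lipschitz, and $V_j(Z^n)\le\omega_n(j+1)^{2/3}$.

**Lemma 7.** *For all $n\ge1$ and $j\ge0$,*

$$\log\bar p_j\le\sqrt n\,V_j(Z^n)+3(j+1)Q_n. \tag{6}$$

*For fixed $j$, $n^{-1/2}\log\bar p_j-V_j(Z^n)\to0$ in probability.*

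### 4.1 Derivation of the upper bound

Put $\widetilde M_t=M_t-D_t$. This lies in $\Lambda$ by (M2), vanishes at $0$, and satisfies $\|\widetilde M_t\|_\infty\le2e^{U_t}$. Multiplying out $R_n$ and inserting $I=\sum_ie_i$, we obtain a sum of terms

$$D_{t_k,n}\,e_{i_k}\,\widetilde M_{t_k}\,D_{t_{k-1},t_k-1}\,e_{i_{k-1}}\cdots\widetilde M_{t_1}\,D_{0,t_1-1}\,e_{i_0},\qquad1\le t_1<\dots<t_k\le n.$$

Such a term has order at least $\max\{k,w(i_0,\dots,i_k)\}$. It contributes to $p_0,\dots,p_j$ only if this number is at most $j$. There are at most $(d(n+1))^{j+1}\le e^{(j+1)Q_n}$ contributing terms.

Each term describes a path through the sites. Replace every stay at a site that is not best by a stay at the previous best site on the path. If there is no previous one use the next, and if there is none at all use a fixed best site. Deleting entries cannot increase the cost, so a contributing term gives a trajectory of cost at most $j$.

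By the definition of $Q_n$, the term has supremum norm at most

$$\exp\{\sqrt n\,V_j(Z^n)+(2k+1)Q_n\}.$$

Cauchy's estimate now proves (6).

### 4.2 Derivation of the lower bound

Fix a finite set $\mathcal W\subset\Gamma$ that spans $\Lambda$ over $\mathcal O$. The next statement says that a random word of bounded length does nearly as well as the best word in $\mathcal W$.

**Claim 8.** *For every $k\ge1$ and $\eta>0$ there are $\ell\ge1$ and $\delta>0$ such that every seminorm $\nu$ on the matrices modulo $\epsilon^k$ satisfies*

$$\mathbb P\Bigl\{\nu(R_\ell)\ge\delta\max_{W\in\mathcal W}\nu(W)\Bigr\}\ge1-\eta.$$

The proof is in Section 4.4.

Fix a trajectory $f$ of cost $w\le j$, with values $i_0,\dots,i_m$ and changes at $0<s_1<\dots<s_m<1$. We will show that

$$n^{-1/2}\log\bar p_w\ge Z^n[f]-o(1)\quad\text{in probability}. \tag{7}$$

This suffices. By tightness of $Z^n$, a fixed finite set of such trajectories approximates $V_j(Z^n)$ as closely as we wish, with probability as near to $1$ as we wish. For $m=0$, (7) follows from $p_0=D_{0,n}$, so let $m\ge1$.

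Work in the image $\bar\Lambda$ of $\Lambda$ modulo $\epsilon^{w+1}$, normed by the largest norm of a coefficient. Let $J$ be the nilpotent ideal of elements vanishing at $0$, and put $J^0=\bar\Lambda$. By the definition of $w$, we can choose $r_1,\dots,r_m\ge0$ such that

$$e_{i_m}J^{r_m}e_{i_{m-1}}\cdots J^{r_1}e_{i_0}\ne0. \tag{8}$$

Choose them with $r_1+\dots+r_m$ maximal.

Take $x_0,\dots,x_m\in\bar\Lambda$, and put $\hat x_k=x_k(0)e_{i_k}$. For $y_k\in e_{i_k}J^{r_k}e_{i_{k-1}}$ we have

$$e_{i_m}x_my_mx_{m-1}\cdots y_1x_0e_{i_0}=\hat x_my_m\hat x_{m-1}\cdots y_1\hat x_0. \tag{9}$$

Indeed, $e_{i_k}x_ke_{i_k}-\hat x_k\in J$, and by maximality any term with an extra factor from $J$ vanishes.

Suppose all the $\hat x_k$ are nonzero. Then $\hat x_k$ generates the simple algebra $e_{i_k}\Lambda_0$ as a two-sided ideal. The space in which $y_k$ varies is stable under left and right multiplication by $\Lambda_0$. So (8) shows that the right side of (9) is nonzero for some choice of the $y_k$. By homogeneity and compactness, its maximal norm over $\|y_k\|\le1$ is at least $C^{-1}\prod_k\|\hat x_k\|$.

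Each such $y_k$ is a linear combination of the elements $\epsilon^uW$, $W\in\mathcal W$, with bounded coefficients. We conclude that

$$\max_{W_1,\dots,W_m\in\mathcal W}\|x_mW_mx_{m-1}\cdots W_1x_0\|\ \ge\ C^{-1}\prod_{k=0}^m\|x_k(0)e_{i_k}\|, \tag{10}$$

with $C$ independent of the $x_k$.

Now put $t_k=\lfloor ns_k\rfloor$. For large $n$, write $R_n=x_mW_m\cdots W_1x_0$, where $W_k=R_{t_k,t_k+\ell}$ and the $x_k$ are the products over the remaining intervals. Condition on the $x_k$, and apply Claim 8 to $W_1,\dots,W_m$ in turn. At each stage the seminorm is the norm of the product, maximised over replacements of the earlier factors $W_k$ by elements of $\mathcal W$.

With probability at least $1-m\eta$, $\bar p_w$ is then at least $\delta^m$ times the left side of (10). On this event, the definition of $Q_n$ gives

$$\log\bar p_w\ge\sqrt n\,Z^n[f]-C_{f,\eta}Q_n.$$

By (5) this proves (7), and completes the proof of Lemma 7. ∎

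### 4.3 Summing the series

**Lemma 9.** *Let $n=\lfloor TL^2\rfloor$. For all $T>0$ outside a countable set,*

$$L^{-1}\log\|R_n(\epsilon)\|\Rightarrow Y_T\qquad\text{as }\epsilon\to0\text{ in }\mathbb C.$$

*The positive parts of these variables are bounded in mean square.*

*Proof.* By (5), the event $Q_n\le L/6$ is typical. On it, (6) and Young's inequality give

$$\|p_j\||\epsilon|^j\le\exp\bigl\{L\bigl(C_T(1+\omega_n^3)-j/4\bigr)\bigr\}\qquad\text{for all }j. \tag{11}$$

Sum over $j$, and use the crude bound on the complementary event. This proves the second assertion.

By Brownian scaling, $Y_T$ has the law of $\max_j(\sqrt T\,V_j(B)-j)$. The Hölder bound on $V_j$ shows that this maximum is attained and integrable. A tie between indices $j\ne k$ means that

$$\frac{V_j(B)-V_k(B)}{j-k}=T^{-1/2}.$$

The random variables on the left have only countably many atoms in all. We exclude the corresponding values of $T$.

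Fix $K$. By Lemma 7, the vector $\bigl(L^{-1}\log(\bar p_j|\epsilon|^j)\bigr)_{j\le K}$ converges in law to $(\sqrt T\,V_j(B)-j)_{j\le K}$, whose coordinates are almost surely distinct. So, with probability tending to $1$, one of the numbers $\bar p_j|\epsilon|^j$ exceeds all the others by a factor $e^{\sqrt L}$. At that index $\bar p_j=\|p_j\|$, since otherwise the preceding index would give a larger number. Hence, on this event,

$$\Bigl\|\sum_{j\le K}p_j\epsilon^j\Bigr\|=(1+o(1))\max_{j\le K}\bar p_j|\epsilon|^j,$$

whatever the argument of $\epsilon$.

Finally, $\omega_n$ and $L^{-1}\log\|p_0\|$ are tight. By (11), for $K$ large and $\epsilon$ small, the terms with $j>K$ have total norm at most $|\epsilon|\|p_0\|$ with probability arbitrarily near $1$. Letting $K\to\infty$ completes the proof. ∎

### 4.4 Proof of Claim 8

We combine Furstenberg's argument on subspaces of maximal mass [Fur63] with a Noetherian argument of the kind used for escape from subvarieties [EMO05].

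Work modulo $\epsilon^k$. Let $\mathcal A$ be the complex linear span of $\Gamma$, and $G$ its Zariski closure among the invertible elements. Evaluation at $0$ maps $G$ onto a connected group, with unipotent kernel. Unipotent complex algebraic groups are connected, so $G$ is connected.

For $r<\dim\mathcal A$, let $q_m(r)$ be the supremum of $\mathbb P\{R_m\in H\}$ over the $r$-dimensional subspaces $H\subset\mathcal A$. Conditioning on the last factor shows that $q_m(r)$ decreases to a limit $q(r)$. We first prove that all these limits are zero.

Clearly $q(0)=0$. Suppose that $q:=q(r)>0=q(r-1)$. Call an $r$-dimensional subspace *heavy at time $m$* if it contains $R_m$ with probability at least $q/2$. Two distinct subspaces overlap in probability at most $q_m(r-1)$, which tends to $0$. So at every large time at most $b=\lceil2/q\rceil$ subspaces are heavy.

Let $g_1,g_2,\dots$ be independent random products of independent geometric lengths. Their scalar multiples are almost surely Zariski dense in $G$. For each $n$, consider the subspaces $H$ for which $g_1^{-1}H,\dots,g_n^{-1}H$ take at most $b$ values. These form a decreasing sequence of Zariski closed subsets of the Grassmannian, which must stabilise. A subspace in the limit has a finite $G$-orbit, and so is invariant.

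We can therefore fix $n$, and then $j$, so that with positive probability both of the following hold:

- every $H$ with at most $b$ translates under $g_1^{-1},\dots,g_n^{-1}$ is $G$-invariant;
- the lengths of $g_1,\dots,g_n$ are at most $j$.

Choose $H_m$ with $\mathbb P\{R_{m+j}\in H_m\}\to q$. This probability is the mean of $\mathbb P\{R_m\in g^{-1}H_m\mid g\}$, where $g$ is an independent copy of $R_j$. That conditional probability never exceeds $q+o(1)$. Hence $g^{-1}H_m$ is heavy at time $m$ with probability tending to $1$.

Since $M_t=I$ with probability at least $1/2$, the law of each shorter product is at most $2^j$ times the law of $R_j$. So the same conclusion holds for shorter products. For large $m$, it follows that with positive probability the two conditions above hold and $g_1^{-1}H_m,\dots,g_n^{-1}H_m$ are all heavy. Thus $H_m$ is invariant. It contains an element of $G$, so it equals $\mathcal A$, which is a contradiction.

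Now choose $\ell$ so that every hyperplane of $\mathcal A$ contains $R_\ell$ with probability less than $\eta/2$. By compactness and Fatou's lemma, there is $\delta'>0$ such that $\mathbb P\{|\phi(R_\ell)|\le\delta'\}\le\eta$ for every linear functional $\phi$ of norm $1$ on $\mathcal A$. Given $\nu$, the Hahn–Banach theorem provides a functional that is dominated by $\nu$ and agrees with it at a maximiser in $\mathcal W$. Normalising this functional proves the claim. ∎

## 5. The growth rate of a migration model

We now prove Theorem 4. In this section all products are evaluated at $\epsilon$. To use the left side of (2), we must compare the growth of an arbitrary vector with that of the norm.

**Lemma 10.** *As $\epsilon\to0$ and $n\to\infty$,*

$$\sup_{|v|=1}\mathbb P\bigl\{|R_nv|<|\epsilon|^{N+1}\|R_n\|\bigr\}\to0.$$

*Proof.* Given $\eta$, take $\ell,\delta$ from Claim 8 with $k=N+1$, and condition on $X=R_{\ell,n}(\epsilon)$. By (M3), $\epsilon^N$ times each matrix unit is an $\mathcal O$-linear combination of $\mathcal W$. Hence

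$$\max_{W\in\mathcal W}|XW(\epsilon)v|\ge C^{-1}|\epsilon|^N\|X\|.$$

Apply Claim 8 to $\nu(x)=|X\tilde x(\epsilon)v|$, where $\tilde x$ is the Taylor polynomial of $x$ of degree $N$. Replacing $x$ by $\tilde x$ changes $|Xx(\epsilon)v|$ by at most $2\|x\|_\infty|\epsilon|^{N+1}\|X\|$. So with probability at least $1-\eta$,

$$|R_nv|\ge\bigl(\delta/C-C|\epsilon|-2|\epsilon|\,\|R_\ell\|_\infty\bigr)|\epsilon|^N\|X\|.$$

Now $\|R_n\|\le\|X\|\,\|R_\ell\|_\infty$, and the law of $\|R_\ell\|_\infty$ does not depend on $\epsilon$, $n$ or $v$. The result follows. ∎

On the exceptional event in Lemma 10, the population might spend a long time at inferior sites. To control this, let $\Pi$ be the sum of the $e_i$ over the best sites. Call $v$ *settled* if $|\Pi v|\ge|\epsilon|^{1/4}|v|$.

**Claim 11.** *Fix $T>0$. The following hold for all small $\epsilon$ and all unit vectors $v$.*

1. *There is a stopping time $\tau$ such that $R_\tau v$ is settled and $\bigl\|\max_{t\le\tau}|\log|R_tv||\bigr\|_2\le CL$.*
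2. *If $v$ is settled and $n\le TL^2$, then $\|(\log|R_nv|)_-\|_2\le C_TL$.*

We assume this for now, and prove it in Section 5.3.

### 5.1 Derivation of the limit

Take $T$ and $n$ as in Lemma 9. That lemma gives

$$\limsup_{\epsilon\to0}L^{-1}\mathbb E\log\|R_n\|\le\mathbb EY_T.$$

By Claim 11 and the strong Markov property, the negative parts of $L^{-1}\log|R_nv|$ are bounded in mean square, uniformly over all unit vectors. Lemmas 9 and 10 and Fatou's lemma therefore give

$$\liminf_{\epsilon\to0}\ \inf_{|v|=1}L^{-1}\mathbb E\log|R_nv|\ge\mathbb EY_T-N-1.$$

Substituting in (2), we obtain

$$\frac{\mathbb EY_T-N-1}{T}\le\liminf_{\epsilon\to0}La(\epsilon)\le\limsup_{\epsilon\to0}La(\epsilon)\le\frac{\mathbb EY_T}{T}. \tag{12}$$

Since $T$ may be arbitrarily large, $La(\epsilon)$ has a finite limit $c$, and $0\le\mathbb EY_T-cT\le N+1$. This extends to every $T$, because $\mathbb EY_T$ is a finite convex function of $\sqrt T$ and so is continuous.

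Constant trajectories cost nothing. Hence

$$\mathbb EY_T\ge\mathbb E\max\{B^{(i)}(T),B^{(j)}(T)\}=\sigma_{ij}\sqrt{T/2\pi}.$$

If some $\sigma_{ij}>0$, the left side of (12) is positive for large $T$, and so $c>0$.

### 5.2 Equal fluctuations

Suppose that all the $\sigma_{ij}$ vanish. Since $\sigma_{ij}^2=\mathbb E(\zeta_1^{(i)}-\zeta_1^{(j)})^2$, the best sites share a single martingale, which we call $Z^*$. Then $\sqrt n\,V_j(Z^n)=Z_n^*$ for every $j$.

Let $n_\epsilon=\lfloor|\epsilon|^{-\beta}\rfloor$. By (5), we can choose $\beta>0$ so small that $Q_{n_\epsilon}\le L/100$ is typical. On that event, (6) gives for $n\le n_\epsilon$

$$\|R_n-D_{0,n}\|\le|\epsilon|^{3/4}e^{Z^*_n},\qquad\log\|R_n\|\le Z^*_n+L.$$

A settled unit vector $v$ has a component of length at least $|\epsilon|^{1/4}/\sqrt d$ in some block belonging to a best site. By Lemma 6, typically $|D_{0,n}v|\ge|\epsilon|^{1/2}e^{Z^*_n}$, and then $\log|R_nv|\ge Z^*_n-L$. These estimates are uniform in $n\le n_\epsilon$.

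Take expectations, using $\mathbb EZ_n^*=0$ and the crude bound. For an arbitrary starting vector, first wait until the time $\tau$ of Claim 11. Both sides of (2) then give, for some $\alpha>0$,

$$|a(\epsilon)|\le CL/n_\epsilon+C|\epsilon|^\alpha.$$

So $a$ is Hölder at $0$, and Theorem 4 is proved. ∎

### 5.3 Proof of Claim 11

Choose $\gamma\in(0,1]$ with $\mu_j\le-4\gamma$ at every site that is not best. Divide time into *epochs* of length $b=\lfloor\beta L\rfloor$, where $\beta\le1/100$ is now chosen so small that $U_1+\dots+U_b\le L/5$ is typical.

Call the first epoch *good* for the unit vector $v$ if

$$\|R_b-D_{0,b}\|\le|\epsilon|^{3/4},\quad\|D_{0,b}\|\le e^{\gamma b},\quad\|D_{0,b}(I-\Pi)\|\le e^{-3\gamma b},\quad|D_{0,b}\Pi v|\ge e^{-\gamma b}|\Pi v|.$$

Later epochs are called good in the same way, for the direction reached at their start. Goodness is typical. The first condition follows from the Schwarz lemma, and the others from Lemma 6 and (4).

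Note that $e^{-4\gamma b}\ge|\epsilon|^{1/25}$. If $v$ is settled, a good epoch therefore gives

$$|\Pi R_bv|\ge\tfrac12|D_{0,b}\Pi v|\ge\tfrac12e^{-\gamma b}|\Pi v|,\qquad|(I-\Pi)R_bv|\le2e^{-3\gamma b}. \tag{13}$$

In particular, $R_bv$ is again settled. If $v$ is not settled, a good epoch gives

$$|R_bv|\le e^{\gamma b}|\epsilon|^{1/4}+e^{-3\gamma b}+|\epsilon|^{3/4}\le3e^{-3\gamma b}. \tag{14}$$

**Part 1.** Let $\tau$ be the first multiple of $b$ at which $R_\tau v$ is settled. Fix an integer $K$ with $2\gamma\beta K>N+2$. Typically the first $K$ epochs are good, both from $v$ and from a fixed unit vector in the range of $\Pi$. If also $\tau\ge Kb$, then (13) and (14) give

$$|R_{Kb}v|\le6^Ke^{-2\gamma Kb}\|R_{Kb}\|<|\epsilon|^{N+1}\|R_{Kb}\|.$$

By Lemma 10, $\mathbb P\{\tau\ge Kb\}\le1/2$ for small $\epsilon$, uniformly in $v$. Iterating gives $\mathbb P\{\tau\ge jKb\}\le2^{-j}$. This event is independent of the matrices after time $jKb$, so

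$$\Bigl\|\sum_{t\le\tau}U'_t\Bigr\|_2\le\sum_{j\ge0}2^{-j/2}\,CKb\le CL.$$

**Part 2.** Typically all the $\lfloor n/b\rfloor$ complete epochs are good. By the crude bound, the complementary event and the last incomplete epoch contribute $O(L)$.

Let $u_k$ be the unit vector along $\Pi R_{kb}v$, or any unit vector in the range of $\Pi$ if this vanishes. Its largest block component has length at least $d^{-1/2}$, and belongs to an $\mathcal F_{kb}$-measurable best site $i_k$. When all epochs are good, (13) and Lemma 6 give

$$\log\frac{|\Pi R_{(k+1)b}v|}{|\Pi R_{kb}v|}\ge\log\frac{|D_{kb,(k+1)b}u_k|}{2}\ge Z^{(i_k)}_{(k+1)b}-Z^{(i_k)}_{kb}-\eta_k,\qquad\|\eta_k\|_2\le C.$$

Sum over $k$. The increments of $Z$ form a martingale, whose $\|\cdot\|_2$ norm is at most $C\sqrt n$. The errors contribute at most $Cn/b$. Both are $O_T(L)$, and $\log|\Pi v|\ge-L/4$. ∎

## 6. General families

### 6.1 Proof of Theorem 1

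Apply Theorem 3 at a given parameter, which we take to be $0$. By Theorem 4 each $a_j$ is continuous at $0$, so only the models with the largest $a_j(0)$ matter nearby. The limit in Theorem 1 therefore exists, and equals $q/h$ times the largest constant among those models. If it is zero, they are all Hölder at $0$, and so is $a$.

It remains to show that $\mathcal S=\{z:c(z)>0\}$ cannot accumulate at $0$. By Theorem 3, it is enough to show that the growth rate of a migration model is Hölder at every small $z\ne0$.

As in Section 4.4, the Zariski closure of $\Gamma$ modulo $\epsilon^{N+1}$ is a connected group. The map $g\mapsto g^{d!}$ has invertible differential at the identity, so it is dominant. The powers $g^{d!}$, $g\in\Gamma$, thus have the same linear span as $\Gamma$ modulo $\epsilon^{N+1}$.

By (M3), their $\mathcal O$-span $\Lambda'$ satisfies $\Lambda=\Lambda'+\epsilon\Lambda$. Nakayama's lemma gives $\Lambda'=\Lambda$. Using (M3) again, we find finitely many $g\in\Gamma$ such that, for every small $z\ne0$, the matrices $g(z)^{d!}$ are invertible and span all $d\times d$ matrices.

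Fix such a $z$. Let $G_z$ be the Zariski closure that appears when Section 2 is applied at $z$. It acts irreducibly. By Clifford's theorem, $\mathbb C^d$ is a sum of at most $d$ isotypic components for $G_z^0$, and $G_z$ permutes them. Each component is preserved by every $g(z)^{d!}$, so there is only one.

Every model produced by Theorem 3 at $z$ therefore has a single site. By Theorem 4, the growth rate is Hölder at $z$. ∎

### 6.2 Proof of Corollary 2

The family $\wedge^kM_t$ satisfies (1) and has growth rate $\lambda_1+\dots+\lambda_k$. Apply Theorem 1 to each of these families, and subtract. For $k=d$ there is only one site, so the constant is zero.

The function $a$ is subharmonic, being the decreasing limit of $2^{-m}\mathbb E\log\|R_{2^m}\|$. Its mean over the circle of radius $e^{-L}$ about $z$ is convex in $L$. The mass of $(2\pi)^{-1}\Delta a$ in the disc is minus a one-sided derivative of this mean. The mean equals $a(z)+(c(z)+o(1))/L$, and convexity allows us to differentiate this relation. ∎

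## 7. Examples

### 7.1 Two best sites

Suppose that each best site of a migration model occurs as a single block. Multiplication by matrix units shows that, for best sites $i,j$, the space $e_j\Lambda e_i$ consists of all $(j,i)$ blocks of order at least $w(i,j)$. Costs then add along a trajectory.

If there are just two best sites, $0$ and $1$, put $\kappa=w(0,1)+w(1,0)$. Then, whatever their internal stage structure,

$$c=\frac{\sigma_{01}^2}{2\kappa}. \tag{15}$$

The Brownian computation is known [ŁM13], and we recall it. Put $X=B^{(1)}-B^{(0)}$. Up to a bounded error, $Y_T-B^{(0)}(T)$ is the supremum of $\sum_k(X(t_k)-X(s_k)-\kappa)$ over disjoint subintervals of $[0,T]$.

Let $\widetilde X=X+\Phi^--\Phi^+$ be the reflection of $X$ in $[0,\kappa]$, where $\Phi^-$ increases only at $0$ and $\Phi^+$ only at $\kappa$. Then

$$X(t)-X(s)-\kappa\le\Phi^+(t)-\Phi^+(s).$$

Equality holds when $\widetilde X(s)=0$, $\widetilde X(t)=\kappa$ and $\widetilde X>0$ in between. The maximal such intervals carry all the increase of $\Phi^+$, so the supremum is $\Phi^+(T)$. Itô's formula gives $\mathbb E\widetilde X(T)^2=\sigma_{01}^2T-2\kappa\,\mathbb E\Phi^+(T)$, which proves (15).

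### 7.2 Proof of Theorem 5

Choose $g\in\Gamma$ whose eigenvalues at $0$ have different moduli, and diagonalise it over $\mathcal O$. Let $u$ and $v$ be the least orders of the upper right and lower left entries of elements of $\Gamma$. We order the basis so that $v\ge1$. If $u$ or $v$ is infinite, the family is triangular, so $\kappa=\infty$ and $c(0)=0$.

Otherwise, every commutator has determinant of order at least $u+v$. If $x$ attains $u$ and $y$ attains $v$, then one of $x,y,xy$ attains both. Call it $x$. Then $\det(gx-xg)$ has order exactly $u+v$, so $\kappa=u+v$.

Replacing $x$ by $gx$ if necessary, we may assume that the eigenvalues of $x(0)$ have different moduli. By the Cayley–Hamilton theorem, all positive powers of $x$ then attain $u$ and $v$.

After Step 1 of Section 2, the semigroup still contains $g^h$ and $x^h$. Its algebra is therefore

$$\begin{pmatrix}\mathcal O&\epsilon^u\mathcal O\\ \epsilon^v\mathcal O&\mathcal O\end{pmatrix}.$$

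By Wald's identities, the log ratio now has mean $0$ and variance $h\sigma^2$. Step 3 gives a migration model with $q=2$ and costs $2u+1$ and $2v-1$. By (15),

$$c(0)=\frac2h\cdot\frac{h\sigma^2}{4\kappa}=\frac{\sigma^2}{2\kappa}.\qquad∎$$

For example, let $(x_t,y_t)$ be $(1,2)$ or $(2,1)$ with equal probability, and consider

$$\begin{pmatrix}x_t&1\\ \epsilon^m&y_t\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}x_t&\epsilon(x_t-y_t)\\ \epsilon(x_t-y_t)&y_t\end{pmatrix}.$$

The first family has $\kappa=m$, so every positive integer occurs. In the second all the matrices commute, so $a$ is Hölder at $0$, although both off-diagonal entries have order exactly $1$. Once signs are allowed, the migration graph alone does not determine the singularity.

### 7.3 Migration case

Let $M_t=D_t+\epsilon A_t$ satisfy (1), where $D_t$ is diagonal with positive entries $\xi_t^{(i)}$, no two of them almost surely equal. For $i\ne j$, draw an edge $i\to j$ when $A_t(j,i)$ is not almost surely zero. Assume that the graph is strongly connected, and that no edge entry $A_t(j,i)$ is almost surely a constant multiple of $\xi_t^{(j)}-\xi_t^{(i)}$.

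Positivity makes the Zariski closure at $0$ connected. Choose an element of $\Lambda$ with distinct eigenvalues at $0$. Its spectral projections $\hat e_i$ lie in $\Lambda$, and conjugation by $P=\sum_i\hat e_ie_i$ turns them into the $e_i$.

Both $\Lambda$ and $P^{\pm1}$ lie in the algebra of matrices whose $(j,i)$ entry has order at least the graph distance from $i$ to $j$. The conjugation changes $A_t(j,i)$ by a constant multiple of $\xi_t^{(j)}-\xi_t^{(i)}$, so every edge survives at first order. We obtain a migration model in which $w(i,j)$ is the graph distance. Our costs thus reduce to the path lengths used in [ST15].

### 7.4 Diapause case

The two-stage life history simulated in [ST15, §5.1] is

$$M_t(\epsilon)=\begin{pmatrix}\epsilon&F_t\\ S_t&0\end{pmatrix},$$

with $S_t$ uniform on $(0.05,0.99)$ and $F_t$ an independent gamma variable of shape $5$. Over two years,

$$M_2M_1=\begin{pmatrix}F_2S_1+\epsilon^2&\epsilon F_1\\ \epsilon S_2&S_2F_1\end{pmatrix}.$$

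Theorem 5 applies to this product, with $\sigma^2=2\operatorname{Var}\log(F_1/S_1)$. All commutators vanish at $0$, so $\kappa\ge2$. Equality follows by pairing a product of two identical years with one that is not scalar at $0$. Per year, therefore,

$$a(\epsilon)-a(0)\sim\frac{\operatorname{Var}\log(F_1/S_1)}{4\log\epsilon^{-1}}\approx\frac{0.180}{\log\epsilon^{-1}}.$$

The simulations in [ST15], which go down to $\epsilon=10^{-6}$, gave a slope of about $0.2$.
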